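# On the ordering of the unknowns in generalized skew-Hermitian triangular splitting iteration methods for singular saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, Yang and Wu extended the *generalized skew-Hermitian triangular splitting* (GSTS) iteration of Krukier et al. to singular saddle-point problems. Its triangular factors depend on the numbering of the unknowns, and so far all velocities have been placed before all pressures. We study other orderings, taking the auxiliary matrices diagonal so that a step has linear cost. On a cubic grid of mesh size $h$, with a well-conditioned $(1,1)$ block and a discrete gradient, curl or divergence as the $(1,2)$ block, interleaving the unknowns gives a semi-convergence factor of at most $1-ch^{2/3}$. For the gradient with identity $(1,1)$ block in dimension at least two, the usual ordering cannot do better than $1-Ch$. For that problem, the exponent $2/3$ is optimal among P-regular GSTS splittings that have either equal acceleration parameters or a consistent ordering.

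*MSC:* 65F08; 65F10; 65N22

*Keywords:* singular saddle-point problems; skew-Hermitian triangular splitting; ordering; semi-convergence factor; P-regular splitting

## 1. Introduction

This paper concerns the consistent linear system

$$
\mathcal Au\equiv\begin{pmatrix}M&E\\-E^*&0\end{pmatrix}\begin{pmatrix}u_1\\u_2\end{pmatrix}=f, \tag{1.1}
$$

in which $M\in\mathbb C^{p\times p}$ is Hermitian positive definite and $E\in\mathbb C^{p\times q}$ has a nontrivial null space. Such systems describe electrical networks, Darcy flow with impermeable walls and magnetostatics without a gauge condition. We call the entries of $u_1$ *velocities* and those of $u_2$ *pressures*, and write $S_M=E^*M^{-1}E$.

Let $B$ be a preconditioner for $S_M$, and let $\kappa$ be the ratio of the extreme nonzero eigenvalues of $B^{-1}S_M$. The generalized successive overrelaxation (GSOR) method has the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in both the nonsingular and the singular case [1, 13]. Its extrapolated and two-sweep variants have the same optimum [9]. Krukier, Krukier and Ren [6] introduced the three-parameter GSTS method, which contains GSOR. Dou, Yang and Wu [4] established its semi-convergence for (1.1) and left the choice of parameters open.

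The GSTS method involves one more choice, which seems not to have been examined. It uses the triangular parts of the skew-Hermitian part $\mathcal A_S$ of $\mathcal A$, and these depend on the order of the unknowns. Fix any total order $\prec$ of the $p+q$ unknowns. Write $E=E_1+E_2$, where $E_1$ keeps the entries $E_{ev}$ whose velocity $e$ precedes their pressure $v$. In this order the strictly triangular parts of $\mathcal A_S$ are

$$
\mathcal K_L=\begin{pmatrix}0&E_2\\-E_1^*&0\end{pmatrix},\qquad
\mathcal K_U=\begin{pmatrix}0&E_1\\-E_2^*&0\end{pmatrix}.
$$

**Method 1.1** (The GSTS iteration method with a general ordering). Let $\mathcal B_c=\operatorname{diag}(P,B)$, where $P$ and $B$ are positive diagonal matrices. Let $\omega_1,\omega_2\ge0$ and $\tau>0$. For $n=0,1,2,\dots$,

(i) solve $(\mathcal B_c+\omega_1\mathcal K_L)s=r^{(n)}:=f-\mathcal Au^{(n)}$ by a forward sweep;

(ii) solve $(\mathcal B_c+\omega_2\mathcal K_U)t=\mathcal B_cs$ by a backward sweep, and set $u^{(n+1)}=u^{(n)}+\tau t$.

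The *block ordering* puts all velocities first, so that $E_2=0$. With $P=M$ it gives the iteration of [4, 6]. Since $P$ and $B$ are diagonal here, a step has the same operation count for every ordering. Our question is how much faster the method can become when the unknowns are renumbered.

We first bound the semi-convergence factor for an arbitrary ordering, assuming $\omega_1=\omega_2=\tau$ and a semi-definiteness condition. On a grid with $l^d$ nodes, $d\ge2$, we then prove the following.

* If $E$ is a discrete exterior derivative and $M$ has bounded condition number, an interleaved ordering gives a factor of at most $1-cl^{-2/3}$ (Theorem 4.2).
* If $E$ is the gradient and $M=P=I$, the block ordering gives at least $1-Cl^{-1}$, and it needs order $l$ steps in the worst case even with Krylov acceleration (Theorem 5.1). Renumbering therefore replaces the square root of the condition number of $E^*E$ by its cube root.
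* For the same problem, every P-regular GSTS splitting has a factor of at least $1-Cl^{-2/3}$, provided that $\omega_1=\omega_2$ or the ordering is consistent (Theorem 5.4).

The idea of making the skew-Hermitian part of the preconditioner a multiple of $\mathcal A_S$ is due to Krukier and his coauthors; see [7]. Chen and Wei [3] use one-sided triangular splittings of a skew-symmetric part, in the block ordering for saddle-point problems, and obtain square-root rates. Interleaved orderings are used in incomplete factorizations of saddle-point matrices [11].

The closest phenomenon occurs for positive definite systems. There SSOR and modified incomplete factorizations gain an order of magnitude in the natural ordering [5, 12] and lose it in the red–black ordering [8]. This suggested our ordering and our choice of $B$. For the Poisson problem, those preconditioners combined with conjugate gradients need $O(l^{1/2})$ steps, and multigrid is faster still. Our results concern the stationary GSTS iteration on (1.1) and do not improve on those solvers.

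Section 2 collects the basic concepts. Section 3 treats arbitrary orderings, and Section 4 applies the result to grids. Section 5 proves the lower bounds, Section 6 evaluates the estimates on an example, and Section 7 concludes.

## 2. Basic concepts and lemmas

Subscripts $H$ and $S$ denote Hermitian and skew-Hermitian parts. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_W^2=x^*Wx$. Since $\mathcal A_H=\operatorname{diag}(M,0)$,

$$
\operatorname{null}(\mathcal A)=\operatorname{null}(\mathcal A^*)=\{0\}\times\operatorname{null}(E). \tag{2.1}
$$

The iteration matrix of Method 1.1 is $\mathcal G=I-\tau\mathcal B^{-1}\mathcal A$, where

$$
\mathcal B=(\mathcal B_c+\omega_1\mathcal K_L)\mathcal B_c^{-1}(\mathcal B_c+\omega_2\mathcal K_U)=\mathcal R+\omega_1\mathcal K_L+\omega_2\mathcal K_U \tag{2.2}
$$

is nonsingular. Here $\mathcal R=\mathcal B_c+\omega_1\omega_2\mathcal K_L\mathcal B_c^{-1}\mathcal K_U=\operatorname{diag}(R_1,R_2)$, with

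$$
R_1=P-\omega_1\omega_2E_2B^{-1}E_2^*,\qquad R_2=B-\omega_1\omega_2E_1^*P^{-1}E_1. \tag{2.3}
$$

The *semi-convergence factor* $\gamma(\mathcal G)$ is the largest modulus of an eigenvalue of $\mathcal G$ other than $1$.

**Lemma 2.1** ([2]). *The iterates converge to a solution of (1.1) from every initial vector if and only if $\operatorname{index}(I-\mathcal G)=1$ and $\gamma(\mathcal G)<1$.*

The splitting $\mathcal A=\tau^{-1}\mathcal B-(\tau^{-1}\mathcal B-\mathcal A)$ is called *P-regular* if the sum of its two matrices has a positive semi-definite Hermitian part, that is,

$$
\mathcal B_H\ge\tfrac\tau2\mathcal A_H. \tag{2.4}
$$

This is the semi-definite form of the definition in [10]. Following Young [12], an ordering is *consistent* if the unknowns can be given integer levels such that, of any two unknowns coupled by $E$, the later one lies exactly one level above the earlier one. The block ordering is consistent.

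**Lemma 2.2.** *Suppose that $\omega_1=\omega_2$, or that $M$ is diagonal and the ordering is consistent. Put*

$$
\mathcal B'=\begin{pmatrix}R_1&\omega_2E\\-\omega_1E^*&R_2\end{pmatrix}.
$$

*Then $\det(\theta\mathcal A-\mathcal B)=\det(\theta\mathcal A-\mathcal B')$ for all $\theta$. In particular, $\mathcal B'$ is nonsingular, and the eigenvalues of $\mathcal G$ other than $1$ are the numbers $1-\tau/\theta$, where $\theta$ runs over the zeros of this polynomial.*

*Proof.* If $\omega_1=\omega_2$, then $\mathcal B'=\mathcal B$. Otherwise we use Young's scaling argument. Let $\theta>\max\{\omega_1,\omega_2\}$ and $t=\sqrt{(\theta-\omega_2)/(\theta-\omega_1)}$. Conjugation by $\operatorname{diag}(t^{\text{level}})$ multiplies $\mathcal K_L$ by $t$ and $\mathcal K_U$ by $t^{-1}$, and it fixes $\mathcal A_H$ and $\mathcal R$. It therefore carries $\theta\mathcal A-\mathcal B$ to

$$
\theta\mathcal A_H-\mathcal R+\sqrt{(\theta-\omega_1)(\theta-\omega_2)}\,\mathcal A_S .
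$$

Conjugation by $\operatorname{diag}(I_p,tI_q)$ carries $\theta\mathcal A-\mathcal B'$ to the same matrix. The two polynomials thus agree for all large $\theta$, and hence identically. ∎

## 3. The semi-convergence of GSTS method with an arbitrary ordering

In this section $\omega_1=\omega_2=\tau=\omega$. By (2.2), $\mathcal B=\mathcal W+\omega\mathcal A$ and $\mathcal G=\mathcal B^{-1}\mathcal W$, where $\mathcal W=\operatorname{diag}(W_1,W_2)$ and

$$
W_1=P-\omega M-\omega^2E_2B^{-1}E_2^*,\qquad W_2=B-\omega^2E_1^*P^{-1}E_1.
$$

We assume that there are $\alpha,\beta>0$ with the following properties.

**(H1)** $0\le W_1\le\alpha M$ and $W_2\ge0$.

**(H2)** For every $y$ there is a $y'$ with $Ey'=Ey$ and $\|y'\|_{W_2}^2\le\beta\,y^*S_My$.

Put $\Lambda=\max\{2\alpha,\beta\}$. Condition (H2) asks $W_2$ to be small only modulo $\operatorname{null}(E)$, and Section 4 depends on this freedom.

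### 3.1. The index of $I-\mathcal G$

**Lemma 3.1.** *If (H1) holds, then $\operatorname{index}(I-\mathcal G)=1$.*

*Proof.* Let $(\mathcal B^{-1}\mathcal A)^2u=0$ and $v=\mathcal B^{-1}\mathcal Au$. Then $\mathcal Av=0$, so $\mathcal Wv=\mathcal Bv=\mathcal Au$. By (2.1), $v^*\mathcal Wv=v^*\mathcal Au=0$. Since $\mathcal W\ge0$, we get $\mathcal Bv=\mathcal Wv=0$, and hence $v=0$. ∎

### 3.2. The bound for $\gamma(\mathcal G)$

**Lemma 3.2.** *If (H1) and (H2) hold, then $\gamma(\mathcal G)\le(1+\omega/\Lambda)^{-1}$.*

*Proof.* Let $\mu\notin\{0,1\}$ be an eigenvalue with eigenvector $u=(x;y)$, and write $\mu=(1+\omega\zeta)^{-1}$. Then $\zeta\neq0$ and $\mathcal Au=\zeta\mathcal Wu$, that is,

$$
Mx+Ey=\zeta W_1x,\qquad -E^*x=\zeta W_2y. \tag{3.1}
$$

It suffices to prove $\operatorname{Re}\zeta\ge1/\Lambda$. If $x=0$, then (3.1) gives $\mathcal Bu=0$, which is impossible. With $a=\|x\|_{W_1}^2$ and $b=\|y\|_{W_2}^2$, equations (3.1) yield

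$$
0<\|x\|_M^2=\zeta a+\bar\zeta b .
$$

If $\zeta$ is not real, then $a=b$ and $\operatorname{Re}\zeta=\|x\|_M^2/(2a)\ge1/(2\alpha)$.

If $\zeta$ is real, then $\zeta>0$, and we may assume $\zeta<1/\alpha$. In that case $0<M-\zeta W_1\le M$ and $x=-(M-\zeta W_1)^{-1}Ey$. Hence $Ey\ne0$ and

$$
\zeta b=y^*E^*(M-\zeta W_1)^{-1}Ey\ge y^*S_My>0 .
$$

By (3.1), $W_2y\in\operatorname{range}(E^*)$, so $y$ minimizes $\|\cdot\|_{W_2}$ on $y+\operatorname{null}(E)$. Thus (H2) gives $b\le\beta\,y^*S_My$, and $\zeta\ge1/\beta$. ∎

### 3.3. The decay of the residuals

Iterations based on long sweeps can be far from normal, so we also bound the transient.

**Lemma 3.3.** *Let (H1) and (H2) hold, and put $N=\lceil3\Lambda/\omega\rceil+1$. Then*

$$
\|r^{(n+1)}\|\le\omega^{-1}\|\mathcal W\|\,\|\mathcal A^\dagger\|\;2^{-\lfloor n/N\rfloor/2}\,\|r^{(0)}\|,\qquad n\ge0, \tag{3.2}
$$

*where $\mathcal A^\dagger$ is the Moore–Penrose inverse.*

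*Proof.* By Lemmas 2.1, 3.1 and 3.2, the iterates converge geometrically to a solution. Let $w_n=(x_n;y_n)$ be the error with respect to that solution, and put $\mathcal E_n=\|w_n\|_{\mathcal W}^2$. We have $\mathcal W(w_{n+1}-w_n)+\omega\mathcal Aw_{n+1}=0$, or

$$
W_1(x_{n+1}-x_n)+\omega Mx_{n+1}+\omega Ey_{n+1}=0,\qquad W_2(y_{n+1}-y_n)=\omega E^*x_{n+1}. \tag{3.3}
$$

Multiplying by $w_{n+1}^*$ and taking real parts gives

$$
\mathcal E_n-\mathcal E_{n+1}=\|w_{n+1}-w_n\|_{\mathcal W}^2+2\omega\|x_{n+1}\|_M^2. \tag{3.4}
$$

Hence $\mathcal E_n$ is nonincreasing, and $\sum_{n\ge1}\|x_n\|_{W_1}^2\le\Lambda\mathcal E_0/(4\omega)$.

Summing the second equation of (3.3) shows that $W_2y_0\in\operatorname{range}(E^*)$. By (H2), we can solve $S_Mz=W_2y_0$ with $\|z\|_{W_2}^2\le\beta z^*S_Mz$. The vector $\phi_0=M^{-1}Ez$ satisfies $\|\phi_0\|_M^2=z^*S_Mz=z^*W_2y_0$. By the Cauchy–Schwarz inequality,

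$$
\|\phi_0\|_M^2\le\beta\|y_0\|_{W_2}^2\le\Lambda\mathcal E_0,\qquad
|\phi_0^*W_1x_0|\le\sqrt{\alpha\beta}\,\|y_0\|_{W_2}\|x_0\|_{W_1}\le\tfrac12\Lambda\mathcal E_0 .
$$

Define $\phi_{n+1}=\phi_n+\omega x_{n+1}$. This sequence is bounded, and $E^*\phi_n=W_2y_n$. Multiplying the first equation of (3.3) by $\phi_{n+1}^*$ gives

$$
\omega\|y_{n+1}\|_{W_2}^2=\phi_n^*W_1x_n-\phi_{n+1}^*W_1x_{n+1}+\omega x_{n+1}^*W_1x_n-\phi_{n+1}^*M(\phi_{n+1}-\phi_n).
$$

We take real parts, use $2\operatorname{Re}\phi_{n+1}^*M(\phi_{n+1}-\phi_n)\ge\|\phi_{n+1}\|_M^2-\|\phi_n\|_M^2$, and sum over $n$. The result is

$$
\sum_{n\ge1}\|y_n\|_{W_2}^2\le\frac\Lambda\omega\mathcal E_0+\frac12\mathcal E_0+\sum_{n\ge1}\|x_n\|_{W_1}^2 .
$$

Therefore $N\mathcal E_N\le\sum_{n\ge1}\mathcal E_n\le\frac12(3\Lambda/\omega+1)\mathcal E_0$, so $\mathcal E_N\le\mathcal E_0/2$. Repeating the argument gives $\mathcal E_n\le2^{-\lfloor n/N\rfloor}\mathcal E_0$.

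By (3.4), $\omega^2\|r^{(n+1)}\|^2=\|\mathcal W(w_{n+1}-w_n)\|^2\le\|\mathcal W\|\mathcal E_n$. Finally, $W_2y_0\in\operatorname{range}(E^*)$ means that $w_0$ minimizes $\|\cdot\|_{\mathcal W}$ on $w_0+\operatorname{null}(\mathcal A)$. Hence $\mathcal E_0\le\|\mathcal W\|\|\mathcal A^\dagger r^{(0)}\|^2$, and (3.2) follows. ∎

Since $\mathcal B_H=\mathcal W+\omega\mathcal A_H$, condition (H1) implies (2.4). The three lemmas give the following result.

**Theorem 3.4.** *For any ordering, let $\omega_1=\omega_2=\tau=\omega$ and assume (H1) and (H2). Then the GSTS splitting is P-regular, Method 1.1 is semi-convergent with $\gamma(\mathcal G)\le(1+\omega/\Lambda)^{-1}$, and the residuals satisfy (3.2).*

As a first application, let $E$ be the edge–vertex incidence matrix of a connected network, and let $P=M$ be the diagonal matrix of resistances. Number the vertices in any way and place each edge between its endpoints. Then $D_-=E_1^*M^{-1}E_1$ and $D_+=E_2^*M^{-1}E_2$ are diagonal. They hold the conductances from each vertex to its earlier and its later neighbours, respectively.

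Put $D=D_++D_-$ and, entrywise, $D_\vee=\max\{D_+,D_-\}$. Let $\mathbf 1$ be the vector of ones, and choose $\kappa_1,\kappa_2\ge1$ such that

$$
y^*Dy\le\kappa_1\,y^*S_My,\qquad y^*(D_\vee-D_-)y\le\kappa_2\,y^*S_My\qquad\text{whenever }\mathbf 1^*Dy=0 .
$$

The constant $\kappa_1$ bounds the inverse spectral gap, and $\kappa_2$ measures the imbalance of the numbering. One can always take $\kappa_2\le\kappa_1$.

**Corollary 3.5.** *Let $m=\max\{\kappa_1^{1/3},\kappa_2^{1/2}\}$, $\omega=1/(2m)$ and $B=\omega^2D_\vee/(1-\omega)$. Then Method 1.1 with $\omega_1=\omega_2=\tau=\omega$ is semi-convergent, and $\gamma(\mathcal G)\le1-1/(1+4m)$.*

*Proof.* Since $D_+\le D_\vee$, the matrix $W_1=(1-\omega)(M-E_2D_\vee^{-1}E_2^*)$ lies between $0$ and $M$. Moreover,

$$
W_2=\omega^2\Big(\frac\omega{1-\omega}D_\vee+D_\vee-D_-\Big)\ge0 .
$$

Thus we can take $\alpha=1$ and $\beta=2\omega^3\kappa_1+\omega^2\kappa_2\le\frac12$, so that $\Lambda=2$. ∎

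## 4. The semi-convergence of GSTS method with the level ordering

Let $\Omega=\{1,\dots,l\}^d$ with $l,d\ge2$, and let $0\le k<d$. We place the pressures on the $k$-dimensional cells of this grid and the velocities on the $(k+1)$-dimensional cells. The matrix $E$ is their signed incidence matrix.

For $k=0$, $E$ is the marker-and-cell gradient used in [4], with the factor $1/h=l$ absorbed into the pressure. For $d=3$, the cases $k=1$ and $k=2$ give the curl and the divergence.

Let $\mathbf e_j$ be the unit vectors and let $\varepsilon_j=\mathbf e_j\wedge\cdot$ act on the exterior algebra of $\mathbb C^d$. Then

$$
\varepsilon_j\varepsilon_m+\varepsilon_m\varepsilon_j=0,\qquad \varepsilon_j\varepsilon_m^*+\varepsilon_m^*\varepsilon_j=\delta_{jm}I. \tag{4.1}
$$

In particular, $\iota=\sum_j\varepsilon_j^*$ satisfies $\iota^2=0$ and $\iota^*\iota+\iota\iota^*=dI$.

We label a cell by its directions and its top vertex $i$. A pressure is then a function with values $y(i)\in\bigwedge^k\operatorname{span}\{\mathbf e_j:i_j\ge2\}$, and

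$$
(Ey)(i)=\sum_{j:\,i_j\ge2}\varepsilon_j\big(y(i)-y(i-\mathbf e_j)\big).
$$

The *level ordering* sorts all unknowns by the sum of the coordinates of the centres of their cells, with ties broken arbitrarily. Twice this sum serves as a level, so the ordering is consistent. It gives

$$
(E_1y)(i)=\sum_{j:\,i_j\ge2}\varepsilon_jy(i),\qquad (E_2y)(i)=-\sum_{j:\,i_j\ge2}\varepsilon_jy(i-\mathbf e_j).
$$

Thus $E_1$ is pointwise exterior multiplication by a vector of length at most $\sqrt d$. The same is true of $E_2$ when cells are labelled by their bottom vertices. Hence

$$
\|E_1\|^2\le d,\qquad\|E_2\|^2\le d. \tag{4.2}
$$

The next lemma shows that the first inequality is nearly attained, on smooth pressures, after a suitable null vector is added. Its proof is a discrete form of the classical axial gauge construction through Cartan's homotopy formula.

**Lemma 4.1.** *Let $c_d=2^{d+2}d^3(d+1)^2$. For every $y$ there is a $y'$ with $Ey'=Ey$ and*

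$$
\|y'\|^2\le c_d\,l^2\|Ey\|^2,\qquad d\|y'\|^2-\|E_1y'\|^2\le c_d\,l\,\|Ey\|^2 .
$$

*Proof. Step 1: the Poincaré inequality.* Let $E_-$ be the incidence matrix one degree lower, with $E_-=0$ if $k=0$. The grid complex is a tensor product of $d$ paths. Hence $E^*E+E_-E_-^*$ acts on each component as a Kronecker sum of one-dimensional Laplacians, whose eigenvalues are among $4\sin^2(m\pi/2l)$, $0\le m<l$. Since $EE_-=0$, the nonzero eigenvalues of $E^*E$ are at least $4\sin^2(\pi/2l)\ge4/l^2$. After projecting $y$ onto $\operatorname{null}(E)^\perp$, we may assume $\|y\|\le\frac l2\|Ey\|$.

*Step 2: extension.* Extend $y$ to $\tilde y$ on the cells of $\{2-l,\dots,l\}^d$ by reflection in the hyperplanes $i_j=1$, changing the sign when a reflection reverses the orientation of a cell. This extension commutes with $E$ and multiplies squared norms by at most $2^d$. Put

$$
\chi(i)=\prod_j\min\Big\{1,\frac{i_j+l-2}{l-1}\Big\}.
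$$

Then $\chi=1$ on $\Omega$, and $\chi=0$ when some $i_j=2-l$.

Consider functions on $\hat\Omega=\{3-l,\dots,l\}^d$ with values in the exterior algebra. Let $(T_jw)(i)=w(i-\mathbf e_j)$, taken to be zero if $i-\mathbf e_j\notin\hat\Omega$. Define $\hat E=\sum_j\varepsilon_j(I-T_j)$ and $g=\hat E(\chi\tilde y)$. Then $\hat Eg=0$ by (4.1), and

$$
g(i)=\chi(i)(E\tilde y)(i)+\sum_j\big(\chi(i)-\chi(i-\mathbf e_j)\big)\varepsilon_j\tilde y(i-\mathbf e_j).
$$

Consequently $g=Ey$ on the cells of $\Omega$, and

$$
\|g\|\le\|E\tilde y\|+\frac d{l-1}\|\tilde y\|\le2^{d/2}(d+1)\|Ey\|. \tag{4.3}
$$

*Step 3: the gauge.* By (4.1),

$$
\hat E\iota+\iota\hat E=L:=\sum_j(I-T_j),
$$

and $L$ commutes with $\hat E$. Write $L=d(I-T)$, where $T=\frac1d\sum_jT_j$. Since $\|T\|\le1$ and $T^{2dl}=0$, we have $\|L^{-1}\|\le2l$.

Put $z=L^{-1}g$ and $\hat y=\iota z$. Then $\hat Ez=0$, so $\hat E\hat y=Lz=g$. Also $\iota\hat y=0$. Let $y'$ be the restriction of $\hat y$ to the cells of $\Omega$. Then $Ey'=Ey$ and $\|y'\|^2\le d\|z\|^2\le4dl^2\|g\|^2$. With (4.3), this proves the first estimate.

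*Step 4: the boundary.* The quantity $d\|y'\|^2-\|E_1y'\|^2$ is a sum over $i\in\Omega$. If all $i_j\ge2$, the term at $i$ is

$$
d\|\hat y(i)\|^2-\|\iota^*\hat y(i)\|^2=\|\iota\hat y(i)\|^2=0 .
$$

Every other term is at most $d^2\|z(i)\|^2$.

Fix $j$ and take inner products over $\{i\in\hat\Omega:i_j\le1\}$. On this set each $T_m$ acts as a contraction, and $Lz=g$. Therefore

$$
2\operatorname{Re}\langle g,z\rangle\ge2\operatorname{Re}\langle(I-T_j)z,z\rangle\ge\langle z,z\rangle-\langle T_jz,T_jz\rangle=\sum_{i:\,i_j=1}\|z(i)\|^2 .
$$

The left-hand side is at most $4l\|g\|^2$. Summing over $j$ gives $d\|y'\|^2-\|E_1y'\|^2\le4d^3l\|g\|^2$, and (4.3) finishes the proof. ∎

We can now verify the hypotheses of Theorem 3.4.

**Theorem 4.2.** *Let $E$ be as above, and let $\varkappa^{-1}I\le M\le I$ with $1\le\varkappa\le l^2$. Use the level ordering with*

$$
\omega_1=\omega_2=\tau=\omega=\frac12\Big(\frac{\varkappa}{l^2}\Big)^{1/3},\qquad P=I,\qquad B=\frac{d\omega^2}{1-\omega}I .
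$$

*Then the splitting is P-regular, Method 1.1 is semi-convergent, and*

$$
\gamma(\mathcal G)\le1-\frac1{1+2dc_d(\varkappa l)^{2/3}} .
$$

*For $0<\epsilon<1$, the residual is reduced by the factor $\epsilon$ in $O\big((\varkappa l)^{2/3}\log(l/\epsilon)\big)$ steps, with a constant depending only on $d$.*

*Proof.* By (4.2),

$$
0\le W_1=I-\omega M-\frac{1-\omega}dE_2E_2^*\le\varkappa M,\qquad
W_2=\omega^2\Big(\frac{d\omega}{1-\omega}I+dI-E_1^*E_1\Big)\ge0 .
$$

So (H1) holds with $\alpha=\varkappa$. Since $\omega\le\frac12$ and $S_M\ge E^*E$, Lemma 4.1 gives

$$
\|y'\|_{W_2}^2\le c_d(2d\omega^3l^2+\omega^2l)\|Ey\|^2\le dc_d\varkappa\,y^*S_My .
$$

Theorem 3.4 now applies with $\Lambda=dc_d\varkappa$. In (3.2) we have $\|\mathcal W\|\le d$. Also $\|\mathcal A^\dagger\|$ is bounded by a polynomial in $l$, because $\|M^{-1}\|\le l^2$, $\|S_M^\dagger\|\le l^2/4$ and $\|E\|\le2\sqrt d$. This gives the step count. ∎

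The matrix $M$ need not be diagonal, so rough coefficients of bounded contrast and unlumped mass matrices are covered. For the Stokes problem $\varkappa$ is of order $l^2$, and the theorem gives no improvement.

## 5. The lower bounds for the semi-convergence factor

Throughout this section $k=0$, $d\ge2$ and $M=P=I$, while $B=\operatorname{diag}(b_v)$ is any positive diagonal matrix. The velocities are the edges of the grid and the pressures are its vertices. We have $q=l^d$, $p\le dq$ and $\operatorname{null}(E)=\operatorname{span}\{\mathbf 1\}$. Write $\gamma=\gamma(\mathcal G)$, and let $y^\circ$ be the pressure $y^\circ(i)=i_1$.

### 5.1. The block ordering and one-sided splittings

**Theorem 5.1.** *(a) For the block ordering with any parameters, and for every consistent ordering with $\omega_1\omega_2=0$,*

$$
\gamma\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge1-\frac{2\pi}{\sqrt d\,l},
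$$

*where $\kappa$ is the ratio of the extreme nonzero eigenvalues of $B^{-1}E^*E$.*

*(b) For the block ordering there is a consistent $f$ with the following property. If $n\le(l-1)/4$, every vector in $\operatorname{span}\{(\mathcal B^{-1}\mathcal A)^j\mathcal B^{-1}f:0\le j<n\}$ has relative velocity error at least $1/2$.*

*Proof.* (a) If $\omega_1\omega_2=0$, the matrix $\mathcal B'$ of Lemma 2.2 is the preconditioner of the block ordering. It is therefore enough to treat that ordering, and we may assume $\gamma<1$.

A singular value decomposition of $EB^{-1/2}$ reduces $\mathcal A$ and $\mathcal B$ simultaneously to blocks of order at most two. A nonzero eigenvalue $s$ of $B^{-1}E^*E$ corresponds to the blocks

$$
\begin{pmatrix}1&\sqrt s\\-\sqrt s&0\end{pmatrix},\qquad
\begin{pmatrix}1&\omega_2\sqrt s\\-\omega_1\sqrt s&1-\omega_1\omega_2s\end{pmatrix},
$$

whose determinants are $s$ and $1$. Hence $\mathcal G$ has eigenvalues $\mu,\mu'\ne1$ with $(1-\mu)(1-\mu')=\tau^2s$. It follows that $(1-\gamma)^2\le\tau^2s\le(1+\gamma)^2$, which gives the first inequality.

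Every vertex has degree at least $d$, so $s_{\max}\ge d/\min b_v$. Next take an eigenvector of $E^*E$ for $4\sin^2(\pi/2l)$ and add a constant to make it $B$-orthogonal to $\mathbf 1$. Its Rayleigh quotient shows that $s_{\min}\le\pi^2/(l^2\min b_v)$. Thus $\kappa\ge dl^2/\pi^2$.

(b) Take $f=\mathcal A(Ey^\circ;-y^\circ)$, which is supported on the vertices with $i_1\in\{1,l\}$. The exact velocity is $1$ on the $l-1$ layers of edges parallel to $\mathbf e_1$, and $0$ elsewhere. In the block ordering,

$$
\mathcal B^{-1}=(I-\omega_2\mathcal B_c^{-1}\mathcal K_U)(I-\omega_1\mathcal B_c^{-1}\mathcal K_L)\mathcal B_c^{-1}.
$$

So $\mathcal B^{-1}$ enlarges supports by at most two steps in the vertex–edge incidence graph, and $\mathcal A$ by at most one. A vector in the stated span therefore vanishes on all but at most $3n$ layers. These leave at least a quarter of the layers untouched. ∎

By part (a), the gain in Theorem 4.2 disappears if either the interleaving or one of the two sweeps is dropped.

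### 5.2. P-regular splittings

Assume now that (2.4) holds, that $\omega_1=\omega_2$ or the ordering is consistent, and that $\eta:=1-\gamma>0$. Put

$$
\bar\omega=\tfrac12(\omega_1+\omega_2),\qquad\sigma=\max\{\tau,\bar\omega\},\qquad\Theta=\tau/\eta,\qquad C_0=32(d+1).
$$

By (2.2),

$$
\mathcal B_H=\mathcal R+\tfrac12(\omega_1-\omega_2)(\mathcal K_L+\mathcal K_L^*),\qquad\mathcal B_S=\bar\omega\mathcal A_S .
$$

Hence (2.3) and (2.4) give

$$
\tfrac\tau2I\le R_1\le I,\qquad 0\le R_2\le B. \tag{5.1}
$$

Every zero $\theta$ of $\det(\theta\mathcal A-\mathcal B)$ has $|1-\tau/\theta|\le1-\eta$, so

$$
|\theta|\le\Theta,\qquad\operatorname{Re}\theta>\tau/2. \tag{5.2}
$$

We first remove the null space. Since $\mathcal B'$ is nonsingular, $R_2\mathbf 1\ne0$, and so $\mathbf 1^*R_2\mathbf 1>0$. The space $Y=\{y:\mathbf 1^*R_2y=0\}$ is therefore a complement of $\operatorname{null}(E)$. Choose a basis matrix $V$ of $Y$ such that $F=EV$ has orthonormal columns, and put $\hat R_2=V^*R_2V$. By Lemma 2.2 and congruence with $\operatorname{diag}(I,(V,\mathbf 1))$, the zeros $\theta$ are the eigenvalues of

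$$
\begin{pmatrix}I&F\\-F^*&0\end{pmatrix}^{-1}\begin{pmatrix}R_1&\omega_2F\\-\omega_1F^*&\hat R_2\end{pmatrix}
=\begin{pmatrix}Q&-F\\F^*&I\end{pmatrix}\begin{pmatrix}R_1&\omega_2F\\-\omega_1F^*&\hat R_2\end{pmatrix}, \tag{5.3}
$$

where $Q=I-FF^*$ is the orthogonal projector onto $\operatorname{null}(E^*)$.

**Lemma 5.2.** *We have $\max\{1,\bar\omega\}\le C_0\Theta$, and $y^*R_2y\le4C_0\Theta\|Ey\|^2$ for all $y\in Y$.*

*Proof.* Let $x$ be the unit circulation around a unit square of the grid, so that $E^*x=0$ and $\|x\|^2=4$. We claim that $x^*R_1x\ge1$, whatever the ordering.

The entry $(E_2^*x)_v$ vanishes unless $v$ is a corner of the square that follows one of its two edges in the square and precedes the other. In that case the entry has modulus one, and we assign $v$ to the later edge. The earliest of the four edges receives no vertex. For each of the other edges $e$, the inequality $(R_1)_{ee}\ge0$ shows that the vertices assigned to $e$ satisfy $\omega_1\omega_2\sum b_v^{-1}\le1$. Hence $x^*R_1x\ge4-3=1$.

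A checkerboard pattern in each plane parallel to $\mathbf e_1$ and $\mathbf e_2$ provides at least $q/8$ edge-disjoint squares. Their vectors $x/2$ are orthonormal, so $\operatorname{tr}(QR_1)\ge q/32$. Taking the trace of (5.3) and using (5.2), we obtain

$$
(d+1)q\,\Theta\ge\operatorname{tr}(QR_1)+2\bar\omega(q-1)+\operatorname{tr}\hat R_2\ge q/32+\bar\omega q .
$$

This proves the first assertion.

Now let $\theta\ge\theta_0:=2C_0\Theta$. Then $\theta\ge\max\{2,\omega_1,\omega_2\}$ and $\theta I-R_1\ge\frac\theta2I$. By (5.2), the Hermitian Schur complement

$$
\Phi(\theta)=(\theta-\omega_1)(\theta-\omega_2)F^*(\theta I-R_1)^{-1}F-\hat R_2
$$

is nonsingular on $[\theta_0,\infty)$. It is positive definite for large $\theta$, and hence also at $\theta_0$. Thus $\hat R_2\le2\theta_0I$, which is the second assertion. ∎

**Lemma 5.3.** *We have $\sum_vb_v^{-1}\le C_0\,q/\sigma^2$.*

*Proof.* Let $e$ be an edge at $v$. The principal minor of $\mathcal B_H\ge0$ on $\{e,v\}$ gives

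$$
(R_1)_{ee}(R_2)_{vv}\ge(\omega_1-\omega_2)^2/4 .
$$

If $e\prec v$, then $(R_2)_{vv}\le b_v-\omega_1\omega_2$. Otherwise $(R_1)_{ee}\le1-\omega_1\omega_2/b_v$. In both cases (5.1) bounds the product by $b_v-\omega_1\omega_2$, so $b_v\ge\bar\omega^2$. This proves the lemma when $\bar\omega\ge\tau/4$.

Suppose that $\bar\omega<\tau/4$, so that $\sigma=\tau$. The matrix $\mathcal W=\mathcal B-\bar\omega\mathcal A$ is Hermitian, and $\mathcal W\ge\frac\tau4\mathcal A_H$ by (2.4). It is nonsingular by (5.2), and hence positive definite.

Let $X=\mathcal W^{-1/2}\mathcal A\mathcal W^{-1/2}$. Then $\|X_H\|\le4/\tau$. The nonzero eigenvalues of $X$ are the numbers $(\theta-\bar\omega)^{-1}$, which also have modulus at most $4/\tau$. In the Frobenius norm, $\operatorname{Re}\operatorname{tr}X^2=\|X_H\|_{\mathrm F}^2-\|X_S\|_{\mathrm F}^2$, so

$$
\|X_S\|_{\mathrm F}^2\le32(p+q)/\tau^2\le C_0q/\tau^2 .
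$$

A positive semi-definite $2\times2$ block matrix is at most twice its block diagonal part. Hence $\mathcal W\le2\mathcal B_c$, and

$$
\|X_S\|_{\mathrm F}^2\ge\tfrac14\|\mathcal B_c^{-1/2}\mathcal A_S\mathcal B_c^{-1/2}\|_{\mathrm F}^2=\tfrac12\operatorname{tr}(B^{-1}E^*E)\ge\sum_vb_v^{-1}.
$$

The two estimates prove the lemma. ∎

Testing the two lemmas on a linear pressure gives the lower bound.

**Theorem 5.4.** *Let $E$ be the gradient on $\{1,\dots,l\}^d$, $d\ge2$. Let $M=P=I$, and let $B$ be any positive diagonal matrix. Suppose that the GSTS splitting is P-regular and that one of the following holds:*

*(a) the ordering is arbitrary and $\omega_1=\omega_2$;*

*(b) the ordering is consistent and $\omega_1,\omega_2\ge0$ are arbitrary.*

*Then*

$$
\gamma(\mathcal G)\ge1-8C_0^{4/3}\,l^{-2/3},\qquad C_0=32(d+1).
$$

*By Theorem 4.2, the supremum of $1-\gamma(\mathcal G)$ over either class is therefore of exact order $l^{-2/3}$.*

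*Proof.* We may assume $\eta>0$. Choose the real constant $c$ for which $y=y^\circ-c\mathbf 1$ lies in $Y$. Then $\|Ey\|^2\le q$ and $\sum_v|y_v|\ge l^{d-1}\lfloor l^2/4\rfloor\ge ql/5$. The Cauchy–Schwarz inequality and Lemma 5.3 give

$$
y^*By\ge\frac{\big(\sum_v|y_v|\big)^2}{\sum_vb_v^{-1}}\ge\frac{\sigma^2l^2}{25C_0}\|Ey\|^2. \tag{5.4}
$$

By (5.1), $\tau\le2$ and $\omega_1\omega_2\|E_2y\|^2\le(1-\tau/2)\,y^*By$. Since $E_1y=Ey-E_2y$,

$$
\|E_1y\|^2\le(1+\tau/4)\|E_2y\|^2+(1+4/\tau)\|Ey\|^2 .
$$

It follows that

$$
y^*R_2y=y^*By-\omega_1\omega_2\|E_1y\|^2\ge\frac\tau4\,y^*By-\frac{6\sigma^2}\tau\|Ey\|^2. \tag{5.5}
$$

Combine (5.4), (5.5) and the second assertion of Lemma 5.2, and divide by $\tau\sigma^2\|Ey\|^2$. Using $\sigma\ge\tau$ and $\eta\le1$, we find

$$
\frac{l^2}{100C_0}\le\frac{4C_0}{\eta\sigma^2}+\frac6{\tau^2}\le\frac{5C_0}{\eta\tau^2}.
$$

The first assertion of Lemma 5.2 gives $\tau\ge\eta/C_0$. Hence $\eta^3l^2\le500C_0^4$. ∎

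## 6. Numerical illustration

The constant $c_d$ is generous because Lemma 4.1 covers every degree $k$. For $d=2$, $k=0$ and $M=I$, much better constants are available. The figures below are evaluations of proved bounds, not results of experiments.

Let $\lambda_1=4\sin^2(\pi/2l)$, and let $y$ have mean zero, so that $\|y\|^2\le\|Ey\|^2/\lambda_1$. The restriction $z$ of $y$ to a grid line, with difference vector $\partial z$, satisfies $|z_1|^2\le\|z\|^2/l+2\|z\|\|\partial z\|$. The matrix $2I-E_1^*E_1$ is diagonal with entries $\#\{j:i_j=1\}$. Summing over all grid lines shows that, for the level ordering with $P=I$ and $B=2\omega^2I/(1-\omega)$, we may take

$$
\alpha=1,\qquad\beta=\omega^2\left(\frac{2\omega}{(1-\omega)\lambda_1}+\frac2{l\lambda_1}+2\sqrt{\frac2{\lambda_1}}\right).
$$

The values of $\omega$ in Table 1 give $\beta\le2$, and hence $1-\gamma\ge\omega/(2+\omega)$ by Theorem 3.4. The last two columns come from Theorem 5.1(a) and hold for all parameters. For scalar $B$ we used $\kappa=2\cot^2(\pi/2l)$.

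**Table 1.** Bounds for $1-\gamma(\mathcal G)$ on an $l\times l$ grid.

| $l$ | $\omega$ | Level ordering | Block ordering, scalar $B$ | Block ordering, any diagonal $B$ |
|---|---|---|---|---|
| $10^2$ | $0.08$ | $\ge3.8\times10^{-2}$ | $\le2.2\times10^{-2}$ | $\le4.5\times10^{-2}$ |
| $10^3$ | $0.019$ | $\ge9.4\times10^{-3}$ | $\le2.3\times10^{-3}$ | $\le4.5\times10^{-3}$ |
| $10^4$ | $0.0044$ | $\ge2.1\times10^{-3}$ | $\le2.3\times10^{-4}$ | $\le4.5\times10^{-4}$ |

## 7. Conclusion

The ordering of the unknowns changes the order of magnitude of the GSTS convergence rate. For the singular mixed Poisson problem with diagonal $B$, interleaving improves $1-\gamma(\mathcal G)$ from $O(h)$ to order $h^{2/3}$ at the same operation count per step. The same rate is attained for the curl and the divergence, where the proof makes use of the large null space.

The optimality of the exponent $2/3$ was proved for the gradient with $M=P=I$, within the two classes of P-regular splittings in Theorem 5.4. It remains open whether a splitting that is not P-regular, or an inconsistent ordering with $\omega_1\ne\omega_2$, can do better.

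## References

[1] Z.-Z. Bai, B.N. Parlett, Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005) 1–38.

[2] A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[3] L. Chen, J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.

[4] Y. Dou, A.-L. Yang, Y.-J. Wu, On semi-convergence of generalized skew-Hermitian triangular splitting iteration methods for singular saddle-point problems, arXiv:1402.5480.

[5] I. Gustafsson, A class of first order factorization methods, BIT 18 (1978) 142–156.

[6] L.A. Krukier, B.L. Krukier, Z.-R. Ren, Generalized skew-Hermitian triangular splitting iteration methods for saddle-point linear systems, Numer. Linear Algebra Appl. 21 (2014) 152–170.

[7] L.A. Krukier, T.S. Martynova, Z.-Z. Bai, Product-type skew-Hermitian triangular splitting iteration methods for strongly non-Hermitian positive definite linear systems, J. Comput. Appl. Math. 232 (2009) 3–16.

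[8] C.-C.J. Kuo, T.F. Chan, Two-color Fourier analysis of iterative algorithms for elliptic problems with red/black ordering, SIAM J. Sci. Stat. Comput. 11 (1990) 767–793.

[9] M.A. Louka, N.M. Missirlis, A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems, Numer. Math. 131 (2015) 517–540.

[10] J.M. Ortega, Numerical Analysis: A Second Course, Academic Press, New York, 1972.

[11] J. Scott, M. Tůma, On signed incomplete Cholesky factorization preconditioners for saddle-point systems, SIAM J. Sci. Comput. 36 (2014) A2984–A3010.

[12] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[13] B. Zheng, Z.-Z. Bai, X. Yang, On semi-convergence of parameterized Uzawa methods for singular saddle point problems, Linear Algebra Appl. 431 (2009) 808–817.
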